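# On the volume of the wide region of centers in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central region $\mathcal C(\theta)$ of Sturm and Zhang is defined in the $v$-space, where it does not depend on the problem data. We ask how much of the primal-dual feasible set it occupies. Consider a linear program with $n$ variables and $m$ independent equations that is strictly feasible in the primal and in the dual. Let $\omega(\theta)$ be the volume fraction of the feasible pairs with a given duality gap that lie in the central region. We prove that
$$(1-\theta)^{n-1}\le\omega(\theta)\le(1-\theta^2)^{n-1-\nu},\qquad \nu=\min\{n/4,\,2m,\,2(n-m)\}.$$

For fixed $\theta$, the lower bound is attained up to a factor $\mathcal O(\sqrt n)$. The upper bound cannot hold with an exponent above $n-1$; whether $\nu$ can be dropped is left open. For fixed parameters and $\theta<1$, the neighborhood used by the $\mathcal O(\sqrt nL)$ algorithm of Sturm and Zhang exceeds the central region in volume by a factor of at most $\exp(\mathcal O(n^{2/3}))$, and this order is attained. Their neighborhood of the central path occupies a fraction of only $n^{-n/2}e^{\mathcal O(n)}$.

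**Key words:** Linear programming, primal-dual interior point method, central region, wide neighborhood, volume.

## 1. Introduction

We study the pair of linear programs
$$\text{(P)}\quad \min\{c^{\mathrm T}x\mid Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad\max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\},$$
where $A$ has $n$ columns and full row rank $m$, with $1\le m\le n-1$. Let $\mathcal F$ be the set of feasible pairs $(x,s)$. Throughout, $\mathcal F$ is assumed to contain a positive pair.

Primal-dual methods control their iterates through the vector $v$ with components $v_i=\sqrt{x_is_i}$. Sturm and Zhang [10] enlarged the central path to the *central region*
$$\mathcal C(\theta)=\{v\mid v\ge\theta\|v\|e/\sqrt n\},\qquad 0\le\theta\le1,$$
which represents the classical wide neighborhood $\mathcal N_\infty^-(1-\theta^2)$ of [5, 6]. For fixed parameters, they obtained an $\mathcal O(\sqrt nL)$ iteration bound with targets in $\mathcal C(\theta)$ and iterates in a neighborhood $\mathcal N(\theta,\beta)$ of it.

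As $\theta$ goes from 1 to 0, the region grows from the central path to the whole feasible set. In the $v$-space this growth is the same for all problems. The iterates, however, move in $\mathcal F$, and the passage from $v$ to $(x,s)$ is nonlinear and depends on the data. It is therefore not clear how wide the wide region really is. Could it be an arbitrarily thin part of $\mathcal F$ for a badly conditioned problem? Could it be almost all of $\mathcal F$ for a benign one?

For fixed $\theta\in(0,1)$ and large $n$, neither can happen. We bound the share of the central region from both sides in terms of $\theta$ and the dimensions only. As a consequence, this share stays away from zero for all problems precisely when $\theta=\mathcal O(1/n)$, and for some problems precisely when $\theta=\mathcal O(1/\sqrt n)$.

Section 1.1 defines the share, and Section 1.2 discusses earlier work. The lower bound and its sharpness are the subject of Section 2. In Section 3 we compute how the $v$-space distorts volume, and show that the gradient of the logarithm of the distortion lies, after scaling, in a ball that is independent of the data. The upper bounds and the main result follow in Section 4. Section 5 treats the neighborhoods $\mathcal N(\theta,\beta)$.

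Our notation is as follows. The all-one vector is $e$, and norms are Euclidean. The capitals $X,S,V,D$ denote the diagonal matrices formed from $x,s,v,d$, where $d_i=\sqrt{x_i/s_i}$. We put $w_i=v_i^2=x_is_i$. The positive part of a number or vector $u$ is $u_+$. Volumes are taken in the affine hull of the set in question.

### 1.1. Slices of the feasible set

For $\mu>0$, let
$$\mathcal S=\{(x,s)\in\mathcal F\mid x^{\mathrm T}s=n\mu\}.$$
For a cone $\mathcal K$ in the $v$-space, define its *share* by
$$\omega(\mathcal K)=\frac{\operatorname{vol}\{(x,s)\in\mathcal S\mid v\in\mathcal K\}}{\operatorname{vol}\mathcal S},$$
and abbreviate $\omega(\theta)=\omega(\mathcal C(\theta))$. Our bounds hold for every $\mu$. By integration they also hold for the set of all pairs whose gap is below a given level.

We use the theorem of Kojima, Megiddo, Noma and Yoshise [4] that $(x,s)\mapsto w$ maps the positive pairs in $\mathcal F$ bijectively onto $\Re^n_{++}$. Let $(x^c,s^c)$ be the pair with $w=\mu e$. Dividing each $x_i$ by $x_i^c$ and each $s_i$ by $s_i^c$ gives a problem of the same form with the same shares. We may therefore assume
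$$\mu=1,\qquad (e,e)\in\mathcal F.$$
Orthogonality of $x-e$ and $s-e$ then gives
$$x^{\mathrm T}s=e^{\mathrm T}x+e^{\mathrm T}s-n \tag{1}$$
on the $n$-dimensional affine hull of $\mathcal F$. Hence $\mathcal S$ is a polytope of dimension $n-1$, with $(e,e)$ in its relative interior. Its part in the central region is
$$\mathcal S_\theta=\{(x,s)\in\mathcal S\mid w\ge\theta^2e\}.$$

### 1.2. Earlier work

It is commonly said that the wide neighborhood takes in most of the feasible set when its parameter is small; see for instance [8, Chapter 14]. We know of no earlier quantitative form of this statement. The closest volume estimate that we know is due to Barvinok and Rudelson [2], who approximate the volume of a whole polytope by a determinant at its analytic center. They do not consider neighborhoods of the central path.

Several of our tools are familiar. The concavity of $\sqrt{x_is_i}$ underlies Nesterov's parabolic target space [7], and averaging arguments connect wide neighborhoods with the rest of the feasible set in the work of Allamigeon et al. [1]. We claim no novelty for the inclusion in Lemma 2.1. Differentiation of $\log\det(AD^2A^{\mathrm T})$ by means of a projection matrix goes back to Vaidya's volumetric barrier [11]. The bound on a pyramid at the centroid in Lemma 4.2 belongs to the known cone-volume inequalities, cf. Henk and Linke [3]; we include its short proof. For the Brunn–Minkowski inequality we refer to [9].

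## 2. A lower bound

### 2.1. A copy of the slice inside the central region

**Lemma 2.1.** *Let $0\le\theta_0\le\theta<1$ and $\lambda=(\theta-\theta_0)/(1-\theta_0)$. Then*
$$\lambda(e,e)+(1-\lambda)\mathcal S_{\theta_0}\subseteq\mathcal S_\theta .$$
*Consequently, $\omega(\theta)/(1-\theta)^{n-1}$ is nondecreasing in $\theta$, and $\omega(\theta)\ge(1-\theta)^{n-1}$.*

**Proof:** The left hand side lies in $\mathcal S$ by convexity. For $(x,s)\in\mathcal S_{\theta_0}$, the inequality $x_i+s_i\ge2v_i$ gives
$$(\lambda+(1-\lambda)x_i)(\lambda+(1-\lambda)s_i)\ge(\lambda+(1-\lambda)v_i)^2\ge\theta^2 .$$
Now compare volumes, using $1-\lambda=(1-\theta)/(1-\theta_0)$ and $\mathcal S_0=\mathcal S$. □

### 2.2. Sharpness

Lemma 2.1 loses $\theta$ per dimension, although the products $x_is_i$ are only required to exceed $\theta^2$. This loss can be real, even with a single equation.

**Lemma 2.2.** *Let $n\ge5$, $A=(-1,\dots,-1,\sqrt{n-1})$, $b=Ae$, $c=e$ and $\mu=1$. For $0<\theta<1$,*
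$$\omega(\theta)\le\frac32\,e^{\theta/(1-\theta)}\Big(1+\sqrt{\frac{2n\theta}{1-\theta}}\Big)(1-\theta)^{n-1}.$$

**Proof:** Put $N=n-1$ and $\gamma=(\sqrt N-1)/(\sqrt N+1)\ge1/3$. The affine hull of $\mathcal F$ is given by
$$s_1=\dots=s_N=\eta,\qquad s_n=1+\sqrt N(1-\eta),\qquad x_n=1+\Big(\sum_{i\le N}x_i-N\Big)\Big/\sqrt N .$$
By (1), the condition $x^{\mathrm T}s=n$ reads
$$\sum_{i\le N}x_i=N(1+\gamma-\gamma\eta).$$

We compute volumes in the coordinates $(\eta,x_1,\dots,x_{N-1})$. If $0\le\eta\le1$, then $x_n,s_n\ge1$. The section of $\mathcal S$ at $\eta$ is then a full simplex, of volume $c_N(1+\gamma-\gamma\eta)^{N-1}$ with $c_N=N^{N-1}/(N-1)!$. In $\mathcal S_\theta$ we have $\eta>0$ and $x_i\ge\theta^2/\eta$ for $i\le N$. Its section therefore has volume at most $c_N(1+\gamma-\gamma\eta-\theta^2/\eta)_+^{N-1}$.

Substitute $t=\gamma\eta/(1+\gamma)$, and let
$$\vartheta=\frac{2\theta\sqrt\gamma}{1+\gamma}=\theta\sqrt{1-1/N}.$$
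We obtain
$$\omega(\theta)\le\frac{\int_0^\infty\big(1-t-\vartheta^2/(4t)\big)_+^{N-1}\,\mathrm dt}{\int_0^{\gamma/(1+\gamma)}(1-t)^{N-1}\,\mathrm dt}.$$
The denominator equals $(1-(1+\gamma)^{-N})/N$, which is at least $2/(3N)$.

For $h\ge\vartheta$, the set $\{t>0\mid t+\vartheta^2/(4t)\le h\}$ is an interval of length $\sqrt{h^2-\vartheta^2}$. Thus the numerator equals
$$\int_\vartheta^1(N-1)(1-h)^{N-2}\sqrt{h^2-\vartheta^2}\,\mathrm dh .$$
Write $h=\vartheta+(1-\vartheta)u$. Then
$$\sqrt{h^2-\vartheta^2}\le(1-\vartheta)u+\sqrt{2\vartheta(1-\vartheta)u}.$$
The probability density $(N-1)(1-u)^{N-2}$ on $[0,1]$ has mean $1/N$. Jensen's inequality therefore bounds the numerator by
$$\frac{(1-\vartheta)^N}{N}\Big(1+\sqrt{\frac{2N\vartheta}{1-\vartheta}}\Big).$$
Finally, $\theta(1-1/N)\le\vartheta\le\theta$, and so $(1-\vartheta)^N\le(1-\theta)^Ne^{\theta/(1-\theta)}$. □

## 3. The volume element in the $v$-space

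It is convenient to use the squares $w$ as coordinates. Let
$$\Delta=\{w>0\mid e^{\mathrm T}w=n\}.$$
For $w>0$ with associated pair $(x,s)$, define
$$\ell(w)=\log\det(AD^2A^{\mathrm T})+\sum_{i=1}^n\log s_i .$$

**Lemma 3.1.** *The function $\ell$ is smooth. If $(x,s)$ is uniformly distributed on $\mathcal S$, then $w$ has a density on $\Delta$ proportional to $e^{-\ell(w)}$.*

**Proof:** Let the columns of $Z$ be a basis of the null space of $A$. Use the coordinates $x=e+Z\xi$, $s=e+A^{\mathrm T}\zeta$. The Jacobian matrix of $(\xi,\zeta)\mapsto w$ is $S\,[\,Z\ \ D^2A^{\mathrm T}]$. Since
$$\begin{bmatrix}Z^{\mathrm T}\\ A\end{bmatrix}[\,Z\ \ D^2A^{\mathrm T}]=\begin{bmatrix}Z^{\mathrm T}Z&Z^{\mathrm T}D^2A^{\mathrm T}\\0&AD^2A^{\mathrm T}\end{bmatrix},$$
its determinant is a nonzero constant times $e^{\ell}$. The bijection $(x,s)\mapsto w$ is therefore a diffeomorphism.

By (1), the gap is an affine function both of $(\xi,\zeta)$ and of $w$. Take it as the last affine coordinate on both sides. The map preserves this coordinate, so its restriction to the slice also has a Jacobian determinant proportional to $e^\ell$. The nonpositive pairs in $\mathcal S$ form a null set. □

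For example, consider the *decoupled problem*
$$A=[\,I\ \ 0\,],\qquad b=Ae,\qquad c=e .$$
Here $x_i=1$ for $i\le m$ and $s_i=1$ for $i>m$, so that $\ell=0$. Hence $w$ is uniform on $\Delta$, and
$$\omega(\theta)=(1-\theta^2)^{n-1}. \tag{2}$$

In general $\ell$ is far from constant. The next lemma limits its variation, whatever the data may be.

**Lemma 3.2.** *For $w>0$, the vector $\kappa=V\nabla\ell(w)$ satisfies*
$$\Big\|\kappa-\tfrac12V^{-1}e\Big\|\le\tfrac12\big\|V^{-1}e\big\|. \tag{3}$$

**Proof:** Let $Q=DA^{\mathrm T}(AD^2A^{\mathrm T})^{-1}AD$, and let $\sigma$ be its diagonal. As $Q$ is an orthogonal projection, $0\le\sigma\le e$. Differentiation gives
$$\mathrm d\log\det(AD^2A^{\mathrm T})=\sum_i\sigma_i\,\mathrm d\log(x_i/s_i),$$
and therefore
$$\mathrm d\ell=\sum_i\sigma_i\frac{\mathrm dx_i}{x_i}+\sum_i(1-\sigma_i)\frac{\mathrm ds_i}{s_i}.$$

Put $p=V^{-1}\mathrm dw$. Then $p=D^{-1}\mathrm dx+D\,\mathrm ds$ is the orthogonal decomposition of $p$ into $(I-Q)p$ and $Qp$. It follows that
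$$X^{-1}\mathrm dx=V^{-1}(I-Q)p,\qquad S^{-1}\mathrm ds=V^{-1}Qp .$$
Since $\mathrm d\ell=\kappa^{\mathrm T}p$, we find
$$\kappa=(I-Q)V^{-1}\sigma+QV^{-1}(e-\sigma)=\tfrac12V^{-1}e+(I-2Q)V^{-1}(\sigma-\tfrac12e).$$
The matrix $I-2Q$ is orthogonal, and $|\sigma_i-\frac12|\le\frac12$. □

In particular, $\|\kappa\|\le\|V^{-1}e\|$. Integration along a line segment gives
$$|\ell(w)-\ell(w')|\le\frac{\sqrt n}{t}\,\|w-w'\|\qquad\text{if } w,w'\ge te,\ t>0. \tag{4}$$

## 4. Upper bounds

The estimate (4) deteriorates near the boundary of $\Delta$, where most of the volume may lie. In Section 4.1 we use the position of the ball (3), and not only its size, to obtain a one-sided estimate that remains useful there. Section 4.2 gives a second bound, which is better when $m$ or $n-m$ is small.

### 4.1. Analysis along segments towards the center

**Lemma 4.1.** *For $0\le\theta<1$,*
$$\omega(\theta)\le(1-\theta^2)^{n-1}\Big(\frac{2}{1+\sqrt{1-\theta^2}}\Big)^n\le(1-\theta^2)^{3n/4-1}.$$

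**Proof:** Fix $w\in\Delta$, and let $w(t)=te+(1-t)w$ for $0<t<1$. With $v$ and $\kappa$ evaluated at $w(t)$, put
$$g=V^{-1}e-v,\qquad a=\|V^{-1}e\|^2 .$$
As $e-w=(e-w(t))/(1-t)$, we have
$$\frac{\mathrm d}{\mathrm dt}\ell(w(t))=\frac{\kappa^{\mathrm T}g}{1-t}.$$

From $\|v\|^2=n$ we obtain
$$e^{\mathrm T}V^{-1}g=\|g\|^2=a-n .$$
Let $\rho=\sqrt{1-n/a}$. By (3) and the Cauchy–Schwarz inequality,
$$\kappa^{\mathrm T}g\ge\frac{a-n}2-\frac{\sqrt{a(a-n)}}2=-\frac n2\,\frac{\rho}{1+\rho}.$$
The right hand side stays above $-n/4$ however large $a$ is.

Moreover, $w(t)\ge te$ gives $a\le n/t$, and hence $\rho\le\sqrt{1-t}$. Therefore
$$\frac{\mathrm d}{\mathrm dt}\ell(w(t))\ge-\frac{n}{2\sqrt{1-t}\,(1+\sqrt{1-t})}=n\,\frac{\mathrm d}{\mathrm dt}\log(1+\sqrt{1-t}).$$
Integrating from $0$ to $\theta^2$ yields
$$e^{-\ell(w(\theta^2))}\le\Big(\frac2{1+\sqrt{1-\theta^2}}\Big)^ne^{-\ell(w)}.$$

The map $w\mapsto w(\theta^2)$ takes $\Delta$ onto $\{w\in\Delta\mid w>\theta^2e\}$ and has Jacobian determinant $(1-\theta^2)^{n-1}$. Integration over $\Delta$ and Lemma 3.1 give the first inequality. The second follows from $1+u\ge2\sqrt u$ with $u=\sqrt{1-\theta^2}$. □

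### 4.2. Analysis along primal and dual sections

When $s$ is fixed, $w$ is linear in $x$. This leads to a question about sections of a simplex.

**Lemma 4.2.** *Let $E$ be an affine subspace of $\{w\mid e^{\mathrm T}w=n\}$ of dimension $k\ge1$. Let $f(t)$ be the $k$-dimensional volume of $K_t=\{w\in E\mid w\ge te\}$. Then*
$$f(\tau)\le(1-\tau)^{k(k+1)/n}f(0)\qquad\text{for }0\le\tau<1 .$$

**Proof:** We may assume $f(\tau)>0$. Coordinates that are constant on $E$ then impose no restriction for $t\le\tau$. Discard them, and retain only one from each group of coordinates that coincide on $E$. Sums below run over the retained indices.

The function $f$ is continuous on $[0,\tau]$, and $f^{1/k}$ is concave there by the Brunn–Minkowski inequality. It thus suffices to prove
$$-\frac{f'(t)}{f(t)}\ge\frac{k(k+1)}{n(1-t)} \tag{5}$$
for almost all $t\in(0,\tau)$.

Except for finitely many $t$, the hyperplanes $\{w\in E\mid w_i=t\}$ are distinct. For such $t$, let $\varphi_i$ be the $(k-1)$-dimensional volume of $K_t\cap\{w_i=t\}$, divided by the norm of the gradient of $w_i$ on $E$. Then $-f'(t)=\sum_i\varphi_i$. Let $\bar w$ be the centroid of $K_t$, and put
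$$a_i=\varphi_i(\bar w_i-t)/f(t).$$
Decomposing $K_t$ into pyramids with apex $\bar w$ shows that $\sum_ia_i=k$.

We claim that $a_i\le k/(k+1)$. Assume $\varphi_i>0$, and let $G(h)$ be the volume of $K_t\cap\{w_i\ge t+h\}$ for $h\ge0$. Then $G(0)=f(t)$, the right derivative of $G$ at zero is $-\varphi_i$, and $G^{1/k}$ is concave on its support. Hence
$$\bar w_i-t=\int_0^\infty\frac{G(h)}{f(t)}\,\mathrm dh\le\int_0^\infty\Big(1-\frac{\varphi_ih}{kf(t)}\Big)_+^k\mathrm dh=\frac{k}{k+1}\,\frac{f(t)}{\varphi_i},$$
which proves the claim.

It follows that $\sum_i\sqrt{a_i}\ge\sqrt{k(k+1)}$. On the other hand, the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\sqrt{a_i}\Big)^2\le\frac{\sum_i\varphi_i}{f(t)}\sum_i(\bar w_i-t)\le-\frac{f'(t)}{f(t)}\,n(1-t).$$
This proves (5). □

**Lemma 4.3.** *Let $j=\min(m,n-m)$. For $0\le\theta<1$,*
$$\omega(\theta)\le(1-\theta^2)^{n-1-2j}.$$

**Proof:** Suppose $j=m$; in the other case, exchange $x$ and $s$. We may assume $n-1-2j>0$.

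Divide the affine hull of $\mathcal S$ into the fibers on which $s$ is constant. By (1) these are parallel, of a common dimension $k\ge n-j-1\ge1$. If $s>0$, then $x\mapsto Sx$ maps the fiber affinely and injectively into $\{w\mid e^{\mathrm T}w=n\}$. By Lemma 4.2, the set $\mathcal S_\theta$ has at most $(1-\theta^2)^{k(k+1)/n}$ times the volume of $\mathcal S$ in this fiber. Now apply Fubini's theorem and
$$\frac{k(k+1)}n\ge\frac{(n-j-1)(n-j)}n\ge n-1-2j .\qquad\square$$

### 4.3. The main result

Lemmas 2.1, 2.2, 4.1 and 4.3, together with (2), prove the following theorem.

**Theorem 4.1.** *Let (P) and (D) be strictly feasible, let $A$ have full row rank $m$ with $1\le m\le n-1$, and put $\nu=\min\{n/4,2m,2(n-m)\}$. For every $\mu>0$ and $0\le\theta<1$,*
$$(1-\theta)^{n-1}\le\omega(\theta)\le(1-\theta^2)^{n-1-\nu}.$$
*For fixed $\theta$, problems with $m=1$ attain the lower bound up to a factor $\mathcal O(\sqrt n)$. For all $m$ and $n$ there is a problem with $\omega(\theta)=(1-\theta^2)^{n-1}$.*

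The theorem also tells how well centered a typical feasible pair is.

**Corollary 4.1.** *Let $(x,s)$ be uniformly distributed on $\mathcal S$, and let $\Theta=\min_iv_i/\sqrt\mu$. For $t>0$,*
$$\Pr\{\Theta\ge t/n\}\ge1-t,\qquad\Pr\{\Theta\ge t/\sqrt n\}\le e^{-t^2/4}.$$
*Neither of the orders $1/n$ and $1/\sqrt n$ can be improved.*

**Proof:** For $\theta<1$ we have $\Pr\{\Theta\ge\theta\}=\omega(\theta)$, and the probability is zero for $\theta\ge1$. The two inequalities follow from Theorem 4.1, since $n-1-\nu\ge n/4$.

For the problem in Lemma 2.2,
$$\limsup_{n\to\infty}\Pr\{\Theta\ge t/n\}\le\tfrac32(1+\sqrt{2t})e^{-t},$$
which tends to zero as $t\to\infty$. For the decoupled problem, $\Pr\{\Theta\ge t/\sqrt n\}\to e^{-t^2}$. □

As an illustration, take $\theta=0.1$, one of the values tested in [10]. For every problem with $n=1000$ that satisfies our assumptions, the central region contains less than one thousandth of each slice.

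## 5. The neighborhood of the central region

Let $\theta\in(0,1]$, $\beta\in(0,1)$ and $r(\theta)=\sqrt{n-\theta^2}/\theta$. The set $\mathcal N(\theta,\beta)$ consists of the vectors $v\ge0$ whose angle $\alpha$ with some nonzero $f\in\mathcal C(\theta)$ satisfies $r(\theta)\tan\alpha\le\beta$. Sturm and Zhang [10, Theorem 2.1] proved that
$$\mathcal C(\theta)\subseteq\mathcal N(\theta,\beta)\subseteq\mathcal C(\theta_\beta),\qquad\theta_\beta=\frac{(1-\beta)\theta}{\sqrt{1+\beta^2/r(\theta)^2}}\ge\frac{(1-\beta)\theta}{\sqrt2}. \tag{6}$$
The shares of the two outer sets can differ by a factor exponential in $n$. For $\theta<1$ we show that, on the exponential scale, the share of $\mathcal N(\theta,\beta)$ is that of the smaller one.

We first translate angles into distances. Let $v,f\ge0$ have norm $\sqrt n$ and angle $\alpha$. Then
$$r(\theta)\tan\alpha\le\beta\quad\Longrightarrow\quad\|v-f\|\le\sqrt2, \tag{7}$$
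$$\|v-f\|\le\beta\theta/2\quad\Longrightarrow\quad r(\theta)\tan\alpha\le\beta. \tag{8}$$
Indeed, (7) follows from $\|v-f\|\le\sqrt n\tan\alpha$ and $r(\theta)\ge\sqrt{n-1}$. In (8) we have $\sin\alpha\le\beta\theta/(2\sqrt n)\le\frac12$, so that $\tan\alpha\le2\sin\alpha\le\beta/r(\theta)$.

In this section, implied constants depend on $\theta$ and $\beta$ only.

### 5.1. The case $\theta<1$

**Theorem 5.1.** *Fix $\theta,\beta\in(0,1)$. For every problem as in Theorem 4.1 and every $\mu>0$,*
$$\omega(\theta)\le\omega(\mathcal N(\theta,\beta))\le\exp(\mathcal O(n^{2/3}))\,\omega(\theta).$$
*For the decoupled problem and large $n$, $\omega(\mathcal N(\theta,\beta))\ge\exp(\Omega(n^{2/3}))\,\omega(\theta)$.*

**Proof:** By the lower bound on $\omega(\theta)$, it suffices to consider large $n$. Put $\tau=\theta^2$, and let $\mathcal W$ be the set of $w\in\Delta$ with $v\in\mathcal N(\theta,\beta)$. For $w\in\mathcal W$, (7) gives $\|(\theta e-v)_+\|\le\sqrt2$, and hence
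$$\|(\tau e-w)_+\|\le3. \tag{9}$$

We compress $\mathcal W$ into a slightly enlarged central region. Let $\delta=n^{-1/3}$, and define
$$T(u)=\begin{cases}u&\text{if }u\ge\tau,\\ \tau-\delta\arctan\big((\tau-u)/\delta\big)&\text{if }u<\tau.\end{cases}$$
Then
$$T(u)\ge\tau-2\delta,\qquad0\le T(u)-u\le(\tau-u)_+,\qquad T'(u)=\frac1{1+(\tau-u)_+^2/\delta^2}.$$
Applying $T$ componentwise, define a map of the hyperplane $e^{\mathrm T}w=n$ into itself by
$$\Psi(w)=w+\Big(I-\frac{ee^{\mathrm T}}n\Big)(T(w)-w).$$
This map is injective, because for $w\ne w'$ in the hyperplane
$$(w-w')^{\mathrm T}(\Psi(w)-\Psi(w'))=(w-w')^{\mathrm T}(T(w)-T(w'))>0 .$$

The derivative of $\Psi$ is the compression of $\operatorname{diag}(T'(w_i))$ to $e^\perp$. By eigenvalue interlacing, $T'\le1$ and (9), its determinant on $\mathcal W$ is at least
$$\prod_iT'(w_i)\ge\exp(-9/\delta^2).$$
Also by (9), every $w\in\mathcal W$ satisfies $\|\Psi(w)-w\|\le3$ and
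$$\Psi(w)\ge(\tau-2\delta-3/\sqrt n)e\ge\theta_0^2e,\qquad\text{where }\theta_0=\sqrt{\tau-5\delta}.$$

For large $n$, both $w$ and $\Psi(w)$ are at least $\frac12(1-\beta)^2\tau e$; for $w$ this is (6). Hence (4) gives $|\ell(\Psi(w))-\ell(w)|=\mathcal O(\sqrt n)$. A change of variables in Lemma 3.1 now yields
$$\omega(\mathcal N(\theta,\beta))\le\exp\big(9n^{2/3}+\mathcal O(\sqrt n)\big)\,\omega(\theta_0).$$
By Lemma 2.1,
$$\omega(\theta_0)\le\Big(\frac{1-\theta_0}{1-\theta}\Big)^{n-1}\omega(\theta)=e^{\mathcal O(n\delta)}\omega(\theta).$$
This proves the first assertion.

Now consider the decoupled problem, for which $w$ is uniform on $\Delta$. Let $q=\beta\theta^2/4$ and $k=\lfloor(qn/4)^{2/3}\rfloor$, so that $1\le k\le n/2$ for large $n$. For each index set $\mathcal I$ of cardinality $k$, put
$$\mathcal W_{\mathcal I}=\{w\in\Delta\mid\tau-q/\sqrt k\le w_i<\tau\text{ for }i\in\mathcal I,\ \ w_i\ge\tau\text{ for }i\notin\mathcal I\}.$$
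These sets are disjoint.

To see that they lie in $\mathcal W$, take $w\in\mathcal W_{\mathcal I}$ and define
$$w^+=w+(\tau e-w)_+,\qquad\varepsilon=\frac{e^{\mathrm T}(w^+-w)}n\le\frac{q\sqrt k}n,\qquad w'=w^+-\frac{\varepsilon\,(w^+-\tau e)}{1+\varepsilon-\tau}.$$
Then $w'\in\Delta$ and $w'\ge\tau e$. The componentwise square roots satisfy
$$\|v^+-v\|\le\frac q\theta=\frac{\beta\theta}4,\qquad\|v'-v^+\|\le\frac{\varepsilon\|v^+\|}{1-\tau}=\mathcal O(\sqrt{k/n}).$$
For large $n$, (8) with $f=v'$ shows that $w\in\mathcal W$.

When the components in $\mathcal I$ are fixed, the other components of $w-\tau e$ range over a simplex with coordinate sum at least $n(1-\tau)$. The volume of $\mathcal W_{\mathcal I}$, relative to that of $\{w\in\Delta\mid w\ge\tau e\}$, is therefore at least
$$\Big(\frac q{\sqrt k}\Big)^k\frac{(n-1)!}{(n-1-k)!\,(n(1-\tau))^k}\ge\Big(\frac q{2\sqrt k}\Big)^k .$$
There are at least $(n/k)^k$ index sets. Consequently,
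$$\frac{\omega(\mathcal N(\theta,\beta))}{\omega(\theta)}\ge\Big(\frac{qn}{2k^{3/2}}\Big)^k\ge2^k .\qquad\square$$

### 5.2. The case $\theta=1$

**Theorem 5.2.** *Fix $\beta\in(0,1)$. For every problem as in Theorem 4.1 and every $\mu>0$,*
$$\log\omega(\mathcal N(1,\beta))=-\tfrac12n\log n+\mathcal O(n).$$

**Proof:** Let $\pi(w)$ be the density of Lemma 3.1, taken relative to the uniform probability distribution on $\Delta$. By continuity,
$$\pi(e)=\lim_{\theta\uparrow1}\frac{\omega(\theta)}{(1-\theta^2)^{n-1}}.$$
Lemmas 2.1 and 4.1 thus give $2^{1-n}\le\pi(e)\le2^n$.

Let $\mathcal W$ be the set of $w\in\Delta$ with $v\in\mathcal N(1,\beta)$. We have
$$\|v-e\|\le\|w-e\|\le(2+\|v-e\|)\,\|v-e\|.$$
By (7) and (8), $\mathcal W$ lies between the balls of radii $\beta/2$ and $5$ around $e$ in the affine hull of $\Delta$. By (4) and (6), $\log\pi(w)=\log\pi(e)+\mathcal O(\sqrt n)$ on $\mathcal W$.

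The logarithm of the volume of either ball is $-\frac12n\log n+\mathcal O(n)$. The volume of $\Delta$ is $\sqrt n\,n^{n-1}/(n-1)!$, whose logarithm is $\mathcal O(n)$. □

## 6. Concluding remarks

The distinction between narrow and wide neighborhoods has a meaning in the feasible set itself, and this meaning does not depend on the data. Measured by the $(n-1)$-th root of its share, the neighborhood $\mathcal N(1,\beta)$ of the central path has a relative size of order $1/\sqrt n$. For fixed $\theta\in(0,1)$, the relative size of the central region is bounded away from both zero and one. The enlargement to $\mathcal N(\theta,\beta)$, on which the $\mathcal O(\sqrt nL)$ analysis of [10] rests, changes this size by a factor of only $1+\mathcal O(n^{-1/3})$.

For fixed $\theta$ and $\min(m,n-m)=o(n)$, Theorem 4.1 confines the limiting relative size of the central region to the interval $[1-\theta,\,1-\theta^2]$, and both endpoints occur. In general, we have located the best exponent in the upper bound only between $3n/4-1$ and $n-1$. We conjecture that $\omega(\theta)\le(1-\theta^2)^{n-1}$ always holds, but we have not proved this.
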